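# A Short Regret Analysis of Decentralized Multi-Agent Bandit Learning under Selection Fraction Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—DESMA, a scheme of Leng, Wang, Huang, Shao, and Yang, lets edge servers learn from biased observations which sensors to select, subject to minimum selection fractions. Its main theorem bounds the time-averaged regret of each server by $O(1/V+\sqrt{MK\log T/T})$. We show that this theorem is false as stated, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem for the unmodified algorithm. The correction adds two explicit terms, and both are necessary. When the servers share their selection fractions and the best mean rate is at least $64/M^{17}$ below the maximum rate, both terms vanish. We then recover the published inequality, with all its constants, for every horizon. The key idea is to examine only the slots in which a server's surplus of selections reaches a new maximum.**

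***Index Terms*—Multi-agent bandit learning, selection fraction constraints, pairwise communication, regret analysis.**

## I. Introduction

Edge servers in an Internet of Things system must collect data from fast sensors without neglecting the slow ones. Leng *et al.* [1] model this task as a multi-agent bandit problem and propose DESMA. The scheme combines the gossip estimator of Zhu *et al.* [3] with the queue-based index of Li, Liu, and Ji [4]. The main result of [1], its Theorem 2, is an explicit regret bound.

The proof of that bound is deferred to a report [2] that we have not been able to consult, and we know of no other proof. The form of the bound points to two earlier analyses. One is the drift-plus-penalty analysis of virtual queues [4], [5]. The other is that of [3], which establishes consistency of sample counts in three steps and then controls the coefficient of every observation in the gossip estimate.

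Any analysis of DESMA faces three difficulties. First, a server that falls behind on a sensor is forced to catch up. It then need not maximize its index over all sensors, as the usual drift argument requires. Second, the index is truncated after a constant is added, which can hide the best sensor. Third, the gossip estimate depends on samples that other servers choose adaptively. The first two difficulties lead to counterexamples.

In this paper, we study *records* of the surplus of selections over the required number. At a record, the virtual queue is below one, and a network-wide record is never set by a forced server. These two facts replace the drift analysis of the queues. We also need no tail bound for the gossip estimate, only the expected number of slots in which the servers disagree.

Several ingredients are borrowed. Patil *et al.* [6] express regret through the surplus, for a different, single-agent algorithm. The threshold argument follows Auer *et al.* [7], and the link between queues and running maxima goes back to Lindley [8]. Mean-square contraction of gossip is from Boyd *et al.* [9]. Separating sampling error from consensus error is common; see, *e.g.*, [10]. Our Theorem 1 is a summed form of the per-arm bound in [3, Lemma 2], whose proof also uses that all agents make equally many selections.

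The contributions are as follows:

- **Corrected Bound:** We prove the regret bound with two correction terms, and obtain the published bound under two natural conditions (Section IV).
- **Short Proof:** The proof uses no lemma from [1]–[4]. Its only outside tools are textbook facts about sample means (Appendix).
- **Counterexamples:** We show that neither correction term can be removed or multiplied by a constant below one (Section V).

## II. System Model and Problem Formulation

### A. Basic Model

There are $M\ge2$ servers and $K\ge2$ sensors. (For $K=1$ the regret is zero.) In slot $t\in\{0,\dots,T-1\}$, server $m$ selects a sensor $a_m(t)$, and we write $d_{m,k}(t)=\mathbb 1\{a_m(t)=k\}$.

On selecting sensor $k$, server $m$ observes a rate in $[u_{\min},u_{\max}]$, drawn from a fixed distribution with mean $\mu_{m,k}$. The true mean rate of the sensor is $\mu_k=\frac1M\sum_m\mu_{m,k}$. Let sensor 1 have the largest true mean. Put $\Delta_k=\mu_1-\mu_k$ and $u_0=u_{\max}-u_{\min}>0$.

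### B. Pairwise Communication Setting

The servers form a connected graph. In each slot, one uniformly random edge $(i,j)$ is active, with averaging matrix
$$W_t=I-\tfrac12(e_i-e_j)(e_i-e_j)^{\mathsf T}.$$
The active edge and the array of rates in a slot are independent of each other and of the past. Let $\lambda_2\in[0,1)$ be the second largest eigenvalue of $W=\mathbb E[W_t]$.

### C. Problem Formulation

Server $m$ must select sensor $k$ in a long-run fraction at least $c_{m,k}\in(0,1)$ of the slots. This is feasible when $\sum_kc_{m,k}\le1$. The optimal reward, defined by a linear program as in [4], is then $R_m^*=\mu_1-\sum_kc_{m,k}\Delta_k$. The time-averaged regret is
$$\mathrm{Reg}_m(T)=R_m^*-\frac1T\sum_{t<T}\mathbb E[\mu_{a_m(t)}]=\sum_k\Delta_k\Big(\frac1T\sum_{t<T}\mathbb E[d_{m,k}(t)]-c_{m,k}\Big).\tag{1}$$

## III. Algorithm Description

### A. Online Learning

Each server first samples every sensor once. Let $n_{m,k}(t)$ be the number of observations of sensor $k$ that server $m$ holds at the start of slot $t$, and let $\theta_{m,k}(t)$ be their average. Writing $\theta_k,\gamma_k$ for vectors indexed by servers, the estimates of the true rates satisfy
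$$\gamma_k(0)=\theta_k(0),\qquad\gamma_k(t+1)=W_t\gamma_k(t)+\theta_k(t+1)-\theta_k(t).\tag{2}$$
The truncated upper confidence bound is
$$I_{m,k}(t)=\min\{\gamma_{m,k}(t)+C_{m,k}(t)+\alpha,\ u_{\max}\},$$
where
$$C_{m,k}(t)=u_0\sqrt{\frac{2M\log t}{n_{m,k}(t)}},\qquad\alpha=\frac{64}{M^{17}}.$$
The initial value of $\gamma_k$, left implicit in [1], is that of [3]. We set $C_{m,k}(0)=0$.

Let $N_k(t)=\max_mn_{m,k}(t)$, with $N_k(t)=1$ for $t\le0$. Each server sets $\tilde n_{m,k}(t)$ to the maximum of its own count and its neighbors' latest values of $\tilde n$. Whether those values come from slot $t$ or slot $t-1$, we have
$$N_k(t-M+1)\le\tilde n_{m,k}(t)\le N_k(t),\tag{3}$$
since the graph has diameter at most $M-1$.

### B. Online Control

The virtual queues start at zero and satisfy
$$Q_{m,k}(t+1)=[Q_{m,k}(t)+c_{m,k}-d_{m,k}(t)]^+.\tag{4}$$
Let $\mathcal F_m(t)=\{k:n_{m,k}(t)<\tilde n_{m,k}(t)-M\}$. If this set is empty, we call the server *free* and all sensors *admissible*. Otherwise the server is *forced*, and only the sensors in $\mathcal F_m(t)$ are admissible.

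DESMA selects an admissible sensor that maximizes $Q_{m,k}(t)+VI_{m,k}(t)$, where $V>0$. Ties may be broken by any non-anticipating rule.

## IV. Theoretical Analysis

Both theorems are proved in the Appendix.

### A. Selection Counts

***Theorem* 1.** Let $D=2KM$. Under DESMA, for every server $m$ and every $t$,
$$\sum_k\big(N_k(t)-n_{m,k}(t)\big)\le D.$$

***Remark* 1.** All servers therefore select each sensor at nearly the same frequency, whatever their own requirements. For example, $\boldsymbol c_1=(0.8,0.1)$ and $\boldsymbol c_2=(0.1,0.8)$ give $Q_{1,1}(T)+Q_{2,2}(T)\ge0.6T-D$. So the stability claim [1, Theorem 1] also fails for unequal fractions. We do not use that claim.

### B. Bound of Time-Averaged Regret

Define
$$B_m=\frac12\sum_k\max\{c_{m,k}^2,(1-c_{m,k})^2\},\qquad\Gamma=\frac{2}{(1-\lambda_2^{1/3})(1-\lambda_2^{1/12})},$$
$$J(T)=4u_0\sqrt{\frac{2MK\log T}{T}}+\frac{u_0K}{T}\Big(1+2\max\{L,(3K+1)M\}+\frac{\pi^2}3+\Gamma\Big).$$
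Here $L$ is the least value such that $\lambda_2^{t/6}/(1-\lambda_2^{1/3})<1/(Mt)$ for all $t\ge L$. For strictly feasible $\boldsymbol c_m$, [1, Theorem 2] asserts
$$\mathrm{Reg}_m(T)\le B_m/V+J(T).\tag{5}$$

To state the correction, let $\bar c_k=\max_jc_{j,k}$ and
$$H_m=\sum_k(\bar c_k-c_{m,k})\Delta_k,\qquad\beta=[\mu_1+\alpha-u_{\max}]^+,\qquad b=\min\{1,\max_jB_j\}.$$

***Theorem* 2.** If $\boldsymbol c_m$ is feasible, then for all $V>0$ and $T\ge1$, DESMA satisfies
$$\mathrm{Reg}_m(T)\le H_m+\beta+b/V+J(T).\tag{6}$$
In particular, (5) holds whenever all servers have the same selection fraction vector and $\mu_1\le u_{\max}-64/M^{17}$.

***Remark* 2.** The term $H_m$ is the cost of following other servers' requirements, and $\beta$ is the cost of truncation. The simulations in [1] use equal fractions and $\alpha<10^{-10}$. The proof works for any $\alpha\ge0$, so deleting $\alpha$ from the algorithm removes $\beta$.

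***Remark* 3.** We have $b\le B_m$ for equal fractions. The same holds for arbitrary fractions when $K\ge4$, because $B_m\ge(K-2)/2$. The proof also lowers the leading constant of $J(T)$ from 4 to 3; see (13).

## V. Counterexamples

Both examples work for every $M\ge2$, every connected graph, and every tie-breaking rule. The rate range is $[0,1]$. Observations are constant and unbiased, so $\gamma_{m,k}(t)=\mu_k$ and $0\le I_{m,k}(t)\le1$.

In each example, the limiting regret has a positive lower bound that does not depend on $V$. Since $J(T)\to0$, this contradicts (5) for large $V$ and $T$.

### A. Effect of Unequal Fractions

Let $K=2$ and $(\mu_1,\mu_2)=(1/2,0)$. Set $c_{2,2}=1/(6M)$, and set all other fractions to $1/(12M)$. Then $\beta=0$ and $H_1=1/(24M)$.

We first show that each sensor is admissible for server 2 at least once in any $4M$ consecutive slots. Suppose sensor $k$ is inadmissible in slots $t,\dots,t+4M-1$. Then $n=n_{2,k}$ is constant in these slots, and the other sensor lies in $\mathcal F_2$. As all servers have the same total count, $\min_jn_{j,k}<n-M$ throughout.

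From slot $t+M-1$ on, every server attaining this minimum has $\mathcal F_j=\{k\}$, by (3) and because it leads on the other sensor. The minimum thus rises by one per slot. It starts at $n-4M$ or above by Theorem 1, so it reaches $n-M$ by slot $t+4M-1$. This is a contradiction.

Now cut time into blocks of $4M$ slots. The two queues of server 2 together receive one unit per block. If their sum is at least $2V+2$ at the start of a block, then some $Q_{2,k}\ge V+1$. When $k$ is first admissible in that block, the selected sensor has backlog at least one, so a full unit is served. Hence the queues stay bounded.

It follows that $n_{2,2}(T)\ge T/(6M)-O(1)$, and Theorem 1 gives the same bound for $n_{1,2}(T)$. By (1),
$$\liminf_{T\to\infty}\mathrm{Reg}_1(T)\ge\frac1{24M}=H_1.$$

### B. Effect of Truncation

Let $\mu_1=1$ and $\mu_k=1-\alpha$ for $k\ge2$, and let all fractions equal $c<1/K$. Then $H_m=0$, $\beta=\alpha$, and every $I_{m,k}(t)$ equals 1.

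A free server selects a longest queue, so it cycles through the sensors. Counts then differ by at most one, and no server is ever forced. Therefore
$$\lim_{T\to\infty}\mathrm{Reg}_m(T)=(K-1)(1/K-c)\,\beta.$$
The factor multiplying $\beta$ approaches one when $K$ is large and $Kc$ is small.

## VI. Conclusion

The published regret bound for DESMA omits two costs, caused by forced catching up and by truncation. An argument based on surplus records proves the bound with these costs included. It gives the published inequality for equal fractions whenever the best mean rate is at least $64/M^{17}$ below the maximum rate.

## Appendix

### A. Proof of Theorem 1

The sum equals $\sum_kN_k(t)-t-K$. It therefore does not depend on $m$, and it is zero at $t=0$.

If some server $j$ is free in slot $t$, then (3) gives
$$n_{j,k}(t)\ge N_k(t-M+1)-M\ge N_k(t+1)-2M\quad\text{for all }k,$$
so the sum is at most $2KM$ at time $t+1$. If all servers are forced, no $N_k$ increases, so the sum decreases. ∎

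### B. Preliminaries

Map rates by $u\mapsto(u-u_{\min})/u_0$, and replace $V$ by $Vu_0$ and $\alpha$ by $\alpha/u_0$. This preserves all decisions and divides both sides of (6) by $u_0$. So we take the rates to lie in $[0,1]$, with arbitrary $\alpha\ge0$. Write
$$\Lambda=\log T,\qquad t_0=\lceil\sqrt T\,\rceil,\qquad g=\frac1{1-\lambda_2},\qquad\kappa=\max_{k\ge2}(1-\bar c_k).$$
The regret is at most one, so we may assume $J(T)<1$. Then $T\ge2$ and $T>32MK\Lambda\ge128\Lambda$, which forces $\Lambda>6$.

Let $\hat\mu_n$ be the average of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$. We use three standard facts.

1. The variance bound gives $\mathbb E|\hat\mu_n-\mu|\le1/(2\sqrt n)$.
2. For $x>0$, each of the events $\pm(\hat\mu_n-\mu)\ge x$ has probability at most $e^{-2nx^2}$ (Hoeffding [11]).
3. The sequence $1-\hat\mu_n$ is a nonnegative reverse martingale, so $\mathbb P(\max_{n\le T}(1-\hat\mu_n)\ge x)\le(1-\mu)/x$ (Doob; see [12]). Integrating over $x\in[1-\mu,1]$ gives $\mathbb E\max_{n\le T}[\mu-\hat\mu_n]^+\le-(1-\mu)\log(1-\mu)\le1/e$.

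The successive observations of sensor $k$ by server $j$, extended by fresh samples, are i.i.d. Let $\hat\mu_{j,k,n}$ be the average of the first $n$. Let $\mathcal G$ be the event that, for all $j$ and all $n\le T$,
$$\hat\mu_{j,1,n}\ge\mu_{j,1}-\sqrt{\Lambda/n},\qquad\hat\mu_{j,k,n}\le\mu_{j,k}+\sqrt{\Lambda/n}\quad(k\ge2).$$
Put $Z=\frac1M\sum_j\max_{n\le T}[\mu_{j,1}-\hat\mu_{j,1,n}]^+$. Then
$$\mathbb P(\mathcal G^c)\le MK/T,\qquad Z\le1,\qquad\mathbb E Z\le1/e.\tag{7}$$
Finally, let $\bar\theta_k(t)=\frac1M\sum_j\theta_{j,k}(t)$, and define the consensus error $\xi_{j,k}(t)=\gamma_{j,k}(t)-\bar\theta_k(t)$.

### C. Three Lemmas

Define the surplus and its running maxima by
$$s_{j,k}(t)=n_{j,k}(t)-1-\bar c_kt,\qquad S_{j,k}(t)=\max_{0\le\tau\le t}s_{j,k}(\tau),\qquad S_k(t)=\max_jS_{j,k}(t).$$
These maxima rise by at most one per slot. By Theorem 1,
$$S_k(t)-D\le S_{j,k}(t)\le S_k(t)\le N_k(t)-1.\tag{8}$$
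Server $j$ *sets a record* on sensor $k$ in slot $t$ if $S_{j,k}(t+1)>S_{j,k}(t)$.

***Lemma* 1 (Records).** If $S_k$ increases in a slot, then a free server sets a record on $k$ that attains the new value. If server $j$ sets a record on $k\ge2$ in slot $t$ while sensor 1 is admissible for it, then
$$Q_{j,1}(t)+VI_{j,1}(t)\le\kappa+VI_{j,k}(t).\tag{9}$$

*Proof.* A server that raises $S_k$ has $n_{j,k}(t+1)>N_k(t)$, which is impossible for a forced server.

The difference $S_{j,k}-s_{j,k}$ obeys (4) with $\bar c_k$ in place of $c_{j,k}$, so it is at least $Q_{j,k}$. At a record, server $j$ selects $k$ and
$$Q_{j,k}(t)\le S_{j,k}(t)-s_{j,k}(t)<s_{j,k}(t+1)-s_{j,k}(t)=1-\bar c_k\le\kappa.$$
The selection rule now gives (9). ∎

***Lemma* 2 (Consensus).** Fix $k\ge2$ and $\varepsilon>0$. Call slot $t$ *bad* if $|\xi_{j,1}(t)|+|\xi_{j,k}(t)|>\varepsilon$ for some $j$. The expected number of bad slots is at most $14.4\,Mg/\varepsilon$.

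*Proof.* Let $\Xi(t)$ be the $M\times2$ matrix of consensus errors for sensors 1 and $k$. Let $P$ be the orthogonal projection onto vectors with zero sum. Update (2) keeps the average of $\gamma_l$ equal to $\bar\theta_l$. Hence, on these two columns,
$$\Xi(t+1)=W_t\Xi(t)+P\big(\theta(t+1)-\theta(t)\big).$$
Since $W_t^{\mathsf T}W_t=W_t$, the conditional mean of $\|W_t\Xi(t)\|^2$ is at most $\lambda_2\|\Xi(t)\|^2$, in the Frobenius norm.

When server $j$ makes its $n$th observation $X$ of sensor $l$, the average $\theta_{j,l}$ changes by
$$\frac{X-\mu_{j,l}}n+\frac{\mu_{j,l}-\hat\mu_{j,l,n-1}}n.$$
Condition on the past and the current decisions. The first term is then centered, independent of $W_t$, and of variance at most $1/(4n^2)$. The second term is fixed.

Put $\eta=\varepsilon/\sqrt2$ and
$$y_t=\|\Xi(t)\|^2/\eta^2,\qquad\psi_t=\log(1+y_t),\qquad f(x)=\log\big(1+(2\eta x)^{-2}\big).$$
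The potential $\psi_t$ is $(1/\eta)$-Lipschitz in $\Xi(t)$, which handles the second terms. For the first terms, use Jensen's inequality and the subadditivity of $\log(1+\cdot)$. With $\mathbb E_t$ the conditional expectation, we get
$$\mathbb E_t\psi_{t+1}\le\log(1+\lambda_2y_t)+\sum\Big(f(n)+\frac{|\hat\mu_{j,l,n-1}-\mu_{j,l}|}{\eta n}\Big).$$
The sum runs over the observations $(j,l,n)$ made in slot $t$ with $l\in\{1,k\}$.

Now $\log(1+\lambda_2y_t)\le\psi_t-\frac{y_t}{g(1+y_t)}$, and $y_t>1$ in a bad slot. Also $\psi_0\le2Mf(1)$, because $\|\Xi(0)\|^2\le2M/4$. Each triple $(j,l,n)$ occurs at most once, so summing over $t$ gives
$$\frac{\mathbb E[\#\text{ bad slots}]}{2g}\le2M\sum_{n\ge1}\Big(f(n)+\frac1{2\eta\sqrt n\,(n+1)}\Big)\le\frac{2M}\eta\Big(\frac\pi2+\frac14+\frac1{\sqrt2}\Big).$$
Here we used $\int_0^\infty f=\pi/(2\eta)$ and, for $n\ge2$, the bound $\frac1{2\sqrt n(n+1)}\le\frac1{\sqrt n}-\frac1{\sqrt{n+1}}$. Finally, $4\sqrt2\,(\frac\pi2+\frac14+\frac1{\sqrt2})<14.4$. ∎

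A server's confidence radius may be too small when another server has far fewer samples of sensor 1. In that case sensor 1 is admissible for the lagging server, so we follow that server instead.

***Lemma* 3 (Optimism).** Fix $\varepsilon>0$. Call server $j$ *optimistic* in slot $t$ if $\bar\theta_1(t)+C_{j,1}(t)\ge\mu_1-\varepsilon$. On $\mathcal G$, the slots $t_0,\dots,T-1$ contain at most $Z/\varepsilon$ disjoint *exceptional* intervals such that:

- in the remaining slots, every server is optimistic;
- each exceptional interval has one server that is optimistic, with sensor 1 admissible, throughout the interval.

*Proof.* On $\mathcal G$,
$$\mu_1-\bar\theta_1(t)\le F(t):=\min\Big\{Z,\sqrt{\Lambda/\min\nolimits_jn_{j,1}(t)}\Big\},$$
and $F$ is nonincreasing. Split the slots into maximal intervals on which $\lfloor F/\varepsilon\rfloor$ is constant. Where it is zero, every server is optimistic. There are at most $Z/\varepsilon$ other intervals.

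Take one of them, with last slot $t'$, and let server $i$ attain $r=\min_jn_{j,1}(t')$. In any slot $t$ of this interval, a server with $n_{j,1}(t)\le r+2M$ has
$$C_{j,1}(t)^2\ge\frac{M\Lambda}{r+2M}\ge\frac{\Lambda}{\max\{r,\Lambda\}}\ge F(t')^2.$$
These inequalities use $t\ge\sqrt T$, $2M\le(M-1)\Lambda$, and $Z\le1$, respectively. Since $F(t')>F(t)-\varepsilon$, such a server is optimistic.

Thus every server is optimistic as long as $N_1(t)\le r+2M$. Declare the rest of the interval exceptional. Server $i$ is optimistic there too. Moreover, (3) gives $\tilde n_{i,1}(t)-M\ge N_1(t)-2M>r\ge n_{i,1}(t)$, so $1\in\mathcal F_i(t)$. ∎

### D. Proof of Theorem 2

For $k\ge2$, put $x_k=[s_{m,k}(T)]^+$ and $\delta_k=[\Delta_k-\beta-\kappa/V]^+$. Let $w=\min\{1,\kappa/V\}$. Then $\sum_kx_k\le T$ and $\Delta_k\le\beta+w+\delta_k$. By (1),
$$T\,\mathrm{Reg}_m(T)\le T(H_m+\beta)+\mathbb E\sum_{k\ge2}\delta_kx_k+\mathbb E\Big[w\sum_{k\ge2}x_k\Big].\tag{10}$$

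**Step 1: The learning term.** Work on $\mathcal G$, and fix $k$ with $\delta=\delta_k>0$. Apply Lemma 2 with $\varepsilon=3\delta/10$ and Lemma 3 with $\varepsilon=\delta/5$. Put $h=18M\Lambda/\delta^2$.

*Claim. If an optimistic server, with sensor 1 admissible, sets a record on $k$ above $h+D$, then the slot is bad.*

Such a server $j$ has $n_{j,k}(t)>h+D$. By Theorem 1, every server then has more than $h$ samples of $k$. Hence $C_{j,k}<\delta/3$ and $\bar\theta_k-\mu_k\le\sqrt{\Lambda/h}\le\delta/6$. If the slot were not bad, then using $1\ge\mu_1+\alpha-\beta$ we would get
$$\begin{aligned}I_{j,1}-I_{j,k}&\ge\min\{\gamma_{j,1}+C_{j,1},\,\mu_1\}-\beta-\gamma_{j,k}-C_{j,k}\\&>\Delta_k-\beta-\Big(\frac15+\frac3{10}+\frac16+\frac13\Big)\delta=\frac\kappa V.\end{aligned}$$
This contradicts (9) and proves the claim.

Now follow $Y=\max\{S_k,h+D\}$ from time $t_0$ to time $T$. Outside the exceptional intervals, Lemma 1 and the claim show that $Y$ rises only in bad slots. Within an exceptional interval, the same is true of $\max\{S_{i,k},h+D\}$ for that interval's server $i$. By (8), $Y$ rises there by at most $D$ plus the number of bad slots in the interval. Therefore
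$$x_k\le Y(T)\le h+D+S_k(t_0)+\#\text{ bad slots}+5DZ/\delta.$$

This bound on $x_k$ remains true with $h$ replaced by $\min\{x_k,h\}\le\sqrt{x_kh}$. Multiplying by $\delta\le1$ gives
$$\delta x_k\le3\sqrt{2M\Lambda x_k}+S_k(t_0)+D(1+5Z)+\delta\cdot\#\text{ bad slots}.$$

We sum over $k$ and take expectations. Cauchy–Schwarz gives $\sum_k\sqrt{x_k}\le\sqrt{KT}$. Theorem 1 and (8) give $\sum_kS_k(t_0)\le t_0+D$. By (7), $\mathbb E[1+5Z]<3$, and $\mathcal G^c$ contributes at most $MK$. With $\rho=\sqrt{2MKT\Lambda}$, Lemma 2 yields
$$\mathbb E\sum_{k\ge2}\delta_kx_k\le3\rho+t_0+D+MK+(K-1)(3D+48Mg).\tag{11}$$

**Step 2: The control term.** The last term of (10) is clearly at most $T/V$. This step serves only to obtain the coefficient $b$, which can be below one when $K\le3$.

Assume some $x_k>0$, since otherwise the term is zero. Let $t<T$ be the last slot in which some $S_k$ with $k\ge2$ increases, and let $j$ be the free server given by Lemma 1.

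Averaging never lowers $\min_i\gamma_{i,1}$, and an $n$th observation lowers it by at most $1/n$. Hence $I_{j,1}(t)\ge-M\Lambda$, and (9) gives $Q_{j,1}(t)\le1+V(1+M\Lambda)$. By (4), $n_{j,1}(t)-1\ge c_{j,1}t-Q_{j,1}(t)$. Using (8) and Theorem 1,
$$\sum_{k\ge2}x_k\le\sum_{k\ge2}\big(N_k(t+1)-1\big)\le D+t+1-\big(n_{j,1}(t)-1\big)\le(1-c_{j,1})T+D+2+V(1+M\Lambda).$$

For some $l\ge2$ we have $\kappa\le1-c_{j,l}$. The AM–GM inequality then gives $\kappa(1-c_{j,1})\le\min\{1,B_j\}\le b$. Thus
$$w\sum_{k\ge2}x_k\le bT/V+D+3+M\Lambda.\tag{12}$$

Combining (10)–(12), and using $t_0\le\sqrt T+1$ and $MK+4\le D$, we obtain
$$T\big(\mathrm{Reg}_m(T)-H_m-\beta-b/V\big)\le3\rho+\sqrt T+M\Lambda+6K^2M+48(K-1)Mg.\tag{13}$$

**Step 3: The published constants.** We have $TJ(T)\ge4\rho+6K^2M+2K+K\Gamma$. So it suffices to check that
$$48M(g-1)\le\Gamma\qquad\text{and}\qquad\sqrt T+M\Lambda+48(K-1)M\le\rho+2K.$$

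For $M=2$ we have $g=1$, and the first inequality is trivial. For $M\ge3$, the identity $\operatorname{tr}W=M-1$ gives $g\ge M-1\ge2M/3$. Hence
$$48M(g-1)\le72g(g-1)=\frac{72\lambda_2}{(1-\lambda_2)^2}\le\frac{72}{\log^2(1/\lambda_2)}\le\Gamma,$$
where we used $\log(1/x)\le(1-x)/\sqrt x$ and $1-x^p\le p\log(1/x)$ for $0<x<1$.

For the second inequality, put $q=\sqrt{2MK\Lambda}>1$. We have $\sqrt T>4q$, and AM–GM gives $4q\le4M\Lambda+2K$. Hence
$$\rho-\sqrt T=(q-1)\sqrt T\ge4q^2-4q\ge8(K-1)M\Lambda+4M\Lambda-2K.$$
Since $\Lambda>6$, the second inequality follows. This proves (6). ∎
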